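\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm,bottom=3cm]{geometry}

\begin{document}

\title{Comment on underreporting and geometric lags in Poisson INAR models:\\
a short proof of their equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bracher (Statist.\ Med.\ 2019, DOI 10.1002/sim.8032) proved that constant
underreporting in a Poisson integer-valued autoregressive (INAR) model can be
traded for geometrically decaying lags without changing the law of the observed
counts. This comment derives all three of his equivalences from one scalar
recursion for the joint generating function. The four model parameters enter the
resulting formula through only three combinations, so each equivalence reduces
to comparing three numbers.
\end{abstract}

\section{Introduction}

Fern\'andez-Fontelo et al \cite{FF} estimate reporting probabilities of diseases
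by treating the true case counts as a hidden Poisson INAR(1) process \cite{AlOsh},
\begin{equation}
X_t=\alpha\circ X_{t-1}+W_t,\qquad
W_t\stackrel{\text{iid}}{\sim}\text{Poisson}(\lambda),
\label{eq:inar1}
\end{equation}
with $\lambda>0$ and $0\le\alpha<1$. Here $\alpha\circ X$ counts what remains of
$X$ individuals when each is kept independently with probability $\alpha$. Under
time-homogeneous underreporting with reporting probability $0<q\le1$, one observes
\begin{equation}
\tilde X_t=q\circ X_t .
\label{eq:report}
\end{equation}
That is, given the whole latent process, the $\tilde X_t$ are independent
$\text{Bin}(X_t,q)$ variables. Bracher \cite{Bracher} showed that $q$ ceases to be
identifiable once \eqref{eq:inar1} is allowed geometrically decaying lags.

His proof rebuilds the observed process as an autoregression. It sorts the
observed individuals into two doubly indexed arrays, by date of birth and by date
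of previous observation. Poisson splitting and superposition turn the first array
into innovations, a waiting time calculation turns the second into thinnings, and
both must be seen to have the required independence from the past. The general
equivalence then follows by inverting this result and composing thinnings of an
auxiliary INAR(1) process. This is the only earlier proof known to
me;\footnote{I refer to the arXiv versions of \cite{Bracher,BracherINARMA}. I have
not seen their published versions or the reply \cite{Reply}.} the subsequent paper
\cite{BracherINARMA} uses the result by citation.

The proof below treats the general case directly. It needs no decomposition of the
observed counts, no new innovations or thinnings whose independence must be
checked, and no auxiliary process. Its tools are classical. The description by
individuals is the one used in \cite{Bracher}, following \cite{Weiss}. Reading a
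generating function as the probability that nothing is marked is van Dantzig's
method of collective marks \cite{Runnenburg}. Combining a first-step equation with
Poisson immigration is standard for cluster processes \cite{HawkesOakes}, and
generating functions have been used to compute likelihoods of hidden Poisson count
models \cite{Winner}. What is added here is a substitution, \eqref{eq:v} below,
after which the equivalences can be read off.

\section{Equivalence of underreporting and geometric lags in INAR models}
\label{sec:statements}

The Poisson INAR($\infty$) model of \cite{Bracher}, which extends the INAR($p$)
model of Alzaid and Al-Osh \cite{Alzaid}, is
\begin{equation}
X_t=\sum_{i=1}^\infty\alpha_i\circ X_{t-i}+W_t,\qquad
\alpha_i=\beta\gamma^{i-1},\qquad t\in\mathbb Z .
\label{eq:model}
\end{equation}
The immigration counts $W_t$ are independent $\text{Poisson}(\lambda)$ variables,
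and the thinnings of $X_t$ are coupled as follows. Each individual counted at time
$t$ is renewed with probability $\kappa=\beta/(1-\gamma)$, and if so it waits
$i\ge1$ steps with probability $(1-\gamma)\gamma^{i-1}$. In other words,
\emph{it is next counted at time $t+i$ with probability $\beta\gamma^{i-1}$}, and
never again with probability $1-\kappa$. All these choices are made independently
of one another and of the immigration, and $\alpha_i\circ X_t$ is the number of
individuals choosing lag $i$.

As in the Appendix of \cite{Bracher}, every individual has immigrated at some
finite time. Thus $\{X_t\}$ is the stationary process formed by superposing the
independent histories of all immigrants.\footnote{This convention excludes no
solution of \eqref{eq:model} with $M=\sup_t\mathbb E X_t<\infty$. The expected
number of individuals counted at $t$ and on at least $n$ earlier occasions is
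$\sum_{i_1,\dots,i_n}\alpha_{i_1}\cdots\alpha_{i_n}\mathbb E X_{t-i_1-\dots-i_n}
\le M\kappa^n$, which tends to zero.}
Two processes are \emph{equivalent} if all their finite-dimensional distributions
agree.

Call $(\lambda,\beta,\gamma,q)$ \emph{admissible} if
\[
\lambda>0,\qquad \beta,\gamma\ge0,\qquad \beta+\gamma<1,\qquad 0<q\le1 .
\]
This is the range in \cite{Bracher} together with the boundary cases $\beta=0$ and
$\gamma=0$. With $0^0=1$, model \eqref{eq:inar1} is the case $\beta=\alpha$,
$\gamma=0$. Bracher's theorem consists of the following statements.

\begin{enumerate}
\item[(A)] If $\{X_t\}$ is Poisson INAR(1) with parameters $\lambda_X,\alpha_X$,
then $\{q_X\circ X_t\}$ is equivalent to the fully observed Poisson INAR($\infty$)
process $\{Y_t\}$ with
\[
\lambda_Y=\frac{\lambda_Xq_X}{1-\alpha_X(1-q_X)},\qquad
\beta_Y=\alpha_Xq_X,\qquad \gamma_Y=\alpha_X(1-q_X).
\]

\item[(B)] If $\{X_t\}$ is Poisson INAR($\infty$) with parameters
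$\lambda_X,\beta_X,\gamma_X$, where $\beta_X>0$, then it is equivalent to
$\{q_Y\circ Y_t\}$, where $\{Y_t\}$ is Poisson INAR(1) and
\[
\lambda_Y=\frac{\lambda_X(\beta_X+\gamma_X)(1-\gamma_X)}{\beta_X},\qquad
\alpha_Y=\beta_X+\gamma_X,\qquad q_Y=\frac{\beta_X}{\beta_X+\gamma_X}.
\]

\item[(C)] If $\{X_t\}$ is as in (B), $0<q_X\le1$ and
$q_X\beta_X/(\beta_X+\gamma_X)\le q_Y\le1$, then $\{q_X\circ X_t\}$ is equivalent
to $\{q_Y\circ Y_t\}$, where $\{Y_t\}$ is Poisson INAR($\infty$) and, with
$r=q_X/q_Y$,
\[
\lambda_Y=\frac{r\lambda_X(1-\gamma_X)}{1-\gamma_X-(1-r)\beta_X},\qquad
\beta_Y=r\beta_X,\qquad \gamma_Y=\gamma_X+(1-r)\beta_X .
\]
\end{enumerate}

All three are instances of one fact, proved in the Appendix.

\begin{enumerate}
\item[($*$)] For admissible parameters, the law of $\{q\circ X_t\}$ depends only on
\begin{equation}
a=\beta+\gamma,\qquad b=q\beta,\qquad c=q\lambda(1-\gamma).
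\label{eq:abc}
\end{equation}
\end{enumerate}

\section{Application to the human papillomavirus counts from Girona}

For weekly human papillomavirus cases in Girona, Bracher takes the estimates
$\alpha_X=0.52$, $\lambda_X=1.62$, $q_X=0.33$ from \cite{FF} and, as a
simplification, treats them as parameters of
\eqref{eq:inar1}--\eqref{eq:report}. They give $(a,b,c)=(0.52,\,0.1716,\,0.5346)$.
Every reporting probability $q\in[0.33,1]$ is compatible with these three numbers.
Some examples, rounded, are:
\begin{center}
\begin{tabular}{ccccc}
\hline
$q$ & $\beta$ & $\gamma$ & $\lambda$ & mean true weekly count\\
\hline
0.33 & 0.52 & 0    & 1.62 & 3.4\\
0.50 & 0.34 & 0.18 & 1.30 & 2.2\\
1    & 0.17 & 0.35 & 0.82 & 1.1\\
\hline
\end{tabular}
\end{center}
The last row is the fully observed model found in \cite{Bracher}. By ($*$), the
reported counts have the same law in all three models, although the implied
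disease burden varies by a factor of three.

\section*{Appendix: Proof of statements ($*$), (A), (B), (C)}

\paragraph{Statement ($*$).}
Fix numbers $u_t\in[0,1]$, $t\in\mathbb Z$, only finitely many of them nonzero.
Mark each report made at time $t$ with probability $u_t$, independently of
everything else. The probability that no mark is ever made is
\[
G(u)=\mathbb E\prod_t(1-u_t)^{\tilde X_t}.
\]
This is the joint probability generating function, so $G$ determines the law of
$\{\tilde X_t\}$.

Let $g_t$ be the probability that an individual counted at time $t$ receives a
mark at $t$ or later. All $W_t$ immigrants of time $t$ stay unmarked forever with
probability $\mathbb E(1-g_t)^{W_t}=e^{-\lambda g_t}$. These events are
independent for different $t$, so
\begin{equation}
G(u)=\exp\Big(-\lambda\sum_t g_t\Big).
\label{eq:G}
\end{equation}
An individual counted at $t$ is reported and marked at once with probability
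$qu_t$. Failing that, it starts afresh when it is next counted. Hence
\begin{equation}
g_t=qu_t+(1-qu_t)\sum_{i\ge1}\beta\gamma^{i-1}g_{t+i}.
\label{eq:g}
\end{equation}
Now put
\begin{equation}
v_t=\frac1q\sum_{i\ge0}\gamma^i g_{t+i}.
\label{eq:v}
\end{equation}
The left side of \eqref{eq:g} is then $q(v_t-\gamma v_{t+1})$, and the sum on its
right side is $q\beta v_{t+1}$. Summing the nonnegative terms of \eqref{eq:v} over
$t$ gives $\sum_t g_t=q(1-\gamma)\sum_t v_t$. So \eqref{eq:G} and \eqref{eq:g}
become
\begin{equation}
G(u)=\exp\Big(-c\sum_t v_t\Big),\qquad v_t=u_t+(a-bu_t)\,v_{t+1}.
\label{eq:main}
\end{equation}
After the last nonzero $u_t$ no marks are made, so $g_t=v_t=0$ there. Running the
recursion backwards determines every $v_t$, and hence $G(u)$, from $u$ and
$(a,b,c)$ alone. \hfill$\square$

\paragraph{Statements (A), (B), (C).}
Let $(a,b,c)$ be the triple of $\{q_X\circ X_t\}$. For a given $q_Y\in(0,1]$, the
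parameters
\begin{equation}
\beta_Y=\frac b{q_Y},\qquad \gamma_Y=a-\frac b{q_Y},\qquad
\lambda_Y=\frac{c}{q_Y(1-\gamma_Y)}
\label{eq:solve}
\end{equation}
are the unique ones with the same triple. Since $a<1$, $b\ge0$ and $c>0$, they are
admissible exactly when $\gamma_Y\ge0$, that is, when $aq_Y\ge b$. In that case
($*$) shows that $\{q_Y\circ Y_t\}$ and $\{q_X\circ X_t\}$ are equivalent. Written
out using \eqref{eq:abc}, this is (C). Statement (A) is the case
$\beta_X=\alpha_X$, $\gamma_X=0$, $q_Y=1$, which is allowed because $a\ge b$.
Statement (B) is the case $q_X=1$, $q_Y=b/a$, in which $\gamma_Y=0$, $\beta_Y=a$
and $\lambda_Y=ca/b$. \hfill$\square$

\paragraph{Remark (not needed for the proof).}
Take $u_0=x$, $u_h=y$ for some $h\ge1$, and all other $u_t=0$. Then
\eqref{eq:main} gives $v_t=a^{h-t}y$ for $1\le t\le h$ and
$v_t=a^{-t}\{x+(a-bx)a^{h-1}y\}$ for $t\le0$, so that
\[
\log G(u)=-\frac{c}{1-a}\,\big(x+y-ba^{h-1}xy\big).
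\]
Thus $\tilde X_t$ is Poisson with mean $c/(1-a)$ and the autocorrelation at lag
$h$ is $ba^{h-1}$, in agreement with \cite{FF,BracherINARMA}. If $b>0$, the mean
and the first two autocorrelations determine $(a,b,c)$. By the uniqueness in
\eqref{eq:solve}, statement (C) therefore lists all equivalent admissible models,
and its interval for $q_Y$ cannot be enlarged.

\end{document}
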